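\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\D}{\mathcal D_n}
\newcommand{\X}{\bm X}
\newcommand{\Y}{\bm Y}
\newcommand{\x}{\bm x}
\newcommand{\y}{\bm y}
\newcommand{\one}{\mathbf 1}
\newcommand{\Po}{\mathbf{Poi}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\bk}{\bar\kappa}
\newcommand{\ep}{\varepsilon}

\title{\textbf{Best-response cycles in random bimatrix games with cellwise or mirror dependence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

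\begin{document}
\maketitle

\begin{abstract}
We study the joint law of the numbers of best-response cycles of all lengths at least four in two families of random $n\times n$ bimatrix games. In the first family the payoff pairs $(a_{ij},b_{ij})$ are i.i.d., and in the second the pairs $(a_{ij},b_{ji})$ are. A pair may have any law with continuous marginals, and this law may vary with $n$. The two families contain the five games analyzed by Karelas, Lugosi and Zhang. In the first family, the cycle counts are within $O(n^{-1/2})$ in total variation of those obtained by randomly deleting cycles from the game with independent payoffs. The bound is uniform over all laws, and its order cannot be improved. The second family is governed by the probability $\sigma$ that the two players have the same best response to a given action. Its cycle counts are asymptotically those of the symmetric game if and only if $(1-\sigma)\sqrt n\to0$, and we identify their asymptotic law when $(1-\sigma)\sqrt n\to\infty$. Throughout both families we find the expected number of these cycles up to a bounded error.
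\end{abstract}

\section{Introduction}

If two players alternately switch to their best response, then play either stops at a pure Nash equilibrium or runs forever around a cycle. When the payoffs are random, so is the list of cycle lengths, and one would like to know how this list reacts to dependence between the two payoff matrices.

Karelas, Lugosi and Zhang \cite{KLZ} examined five cases. For independent, antisymmetric, zero-sum and symmetric games, they found the limit law of the number of cycles of a fixed length, showed that the longest cycle has order $\sqrt n$, and computed the leading term of the expected number of cycles. This term is $\frac12\log n$ in the first three cases and $\frac34\log n$ in the fourth. In the fifth case, common-interest games, equilibria are the only cycles. Their first open question asks for an extension to general dependence.

We place these five games in two families, each indexed by an arbitrary bivariate law with continuous marginals. We then approximate the counts of all cycle lengths simultaneously, in total variation.

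\subsection{Dependent payoffs and cycle types}

Let $\bm A=(a_{ij})$ and $\bm B=(b_{ij})$ be the $n\times n$ payoff matrices. The \emph{best-response digraph} $\D$ has vertices $r_1,\dots,r_n,c_1,\dots,c_n$. It has an arc $c_j\to r_i$ when $a_{ij}$ is the largest entry in column $j$ of $\bm A$, and an arc $r_i\to c_j$ when $b_{ij}$ is the largest entry in row $i$ of $\bm B$.

\begin{definition}
Take a law on $\mathbb R^2$ with continuous marginals, possibly depending on $n$. The game is \emph{cellwise dependent} if the pairs $(a_{ij},b_{ij})$ are i.i.d.\ with this law, and \emph{mirror dependent} if the pairs $(a_{ij},b_{ji})$ are.
\end{definition}

Zero-sum games ($\bm B=-\bm A$) and common-interest games ($\bm B=\bm A$) are cellwise dependent. Antisymmetric games ($\bm B=-\bm A^{\mathsf T}$) and symmetric games ($\bm B=\bm A^{\mathsf T}$) are mirror dependent. The independent game lies in both families.

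Almost surely every vertex has outdegree one, so distinct cycles are vertex-disjoint. The $2$-cycles are the pure Nash equilibria, and $N_{\mathbf{PNE}}$ is their number. We call all other cycles \emph{proper}. Let $X_\ell$ be the number of $2\ell$-cycles. The \emph{cycle type} is $\X=(X_\ell)_{\ell\ge2}$, and $T=\sum_{\ell\ge2}X_\ell$ is the number of proper cycles. Their half-lengths, followed by zeros, are $\ell_{\max}=\ell_{(1)}\ge\ell_{(2)}\ge\cdots$.

\begin{definition}
Let $\X^{\rm ind}$ be the cycle type of the independent game. Given numbers $t_\ell\in[0,1]$, keep each $2\ell$-cycle of that game independently with probability $t_\ell$. The type of the cycles kept is the \emph{thinning} $\X^t$.
\end{definition}

\subsection{Overview of results and earlier work}

Our main result, Theorem~\ref{thm:main}, states that every cellwise dependent game satisfies
\[
\tv(\X,\X^t)=O(n^{-1/2}),
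\]
with explicit $t_\ell$ and an absolute constant. The order $n^{-1/2}$ is attained by zero-sum games. Mirror dependence acts differently, since it creates cycles as well as removing them. Its effect is described in Theorems~\ref{thm:mirror} and~\ref{thm:threshold}. Table~\ref{tab} summarizes both families.

\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{@{}p{2cm}|p{6cm}p{6.8cm}@{}}
\toprule
& Cellwise dependent & Mirror dependent\\
\midrule
Parameter & $\kappa=\E N_{\mathbf{PNE}}/n$ & $\sigma=\P(r_1\to c_j\text{ and }c_1\to r_j\text{ for some }j)$\\
Law of $\X$ & a thinning, up to $O(n^{-1/2})$ & a thinning plus Poisson terms, up to $o(1)$, if $(1-\sigma)\sqrt n\to\infty$\\
Threshold & asymptotically as in the independent game iff $\kappa\sqrt n\to0$ & asymptotically as in the symmetric game iff $(1-\sigma)\sqrt n\to0$\\
$\E T$ & $\log\min\{\sqrt n,1/\kappa\}+O(1)$ & $\frac12\log n+\frac12\log\min\{\sqrt n,\frac1{1-\sigma}\}+O(1)$\\
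$\ell_{\max}$ & order $\min\{\sqrt n,1/\kappa\}$ if $\kappa\to0$; limit laws in Theorem~\ref{thm:long} & order $\sqrt n$; limit laws if $(1-\sigma)\sqrt n$ tends to $0$ or $\infty$\\
\bottomrule
\end{tabular}
\caption{Proper cycles in the two families. Laws are compared in total variation.}
\label{tab}
\end{table}

\noindent\textbf{The five classical games.}
The closest work is \cite{KLZ}. Our results replace its one-dimensional limits by joint laws, its orders of magnitude for $\ell_{\max}$ by limit laws, and its errors $o(\log n)$ by $O(1)$. We use two of its ideas. Formula \eqref{eq:exact} extends its integral formula for zero-sum games, and Section~\ref{sec:mirror} builds on its self-mirror cycles, mirror pairs and index overlaps.

\medskip\noindent\textbf{Correlated payoffs.}
Rinott and Scarsini \cite{RS} and Berg and Weigt \cite{BW} counted pure equilibria under dependence within a cell. Pangallo, Heinrich and Farmer \cite{PHF} counted cycles in independent games and simulated correlated Gaussian games. Mimun, Quattropani and Scarsini \cite{MQS} studied convergence from a given starting profile when the two payoffs of a cell coincide with probability $p$ and are otherwise independent. For the corresponding question in independent games, see \cite{H}.

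\medskip\noindent\textbf{Random mappings.}
The independent game is the random bipartite mapping of Jaworski \cite{J}; see \cite{HJ,DP} for its component sizes. The symmetric game is a double cover of a uniform mapping, whose longest cycle was studied by Purdom and Williams \cite{PW}. For these two games the limit laws below are consequences of classical theory. Our contribution is the comparison of the other games with them.

\subsection{Tools and notation}

We assume $n\ge20$. The constants in $O(\cdot)$ and $\lesssim$ are absolute. For vectors of nonnegative integers put $|\x|=\sum_\ell x_\ell$ and $\binom{\y}{\x}=\prod_\ell\binom{y_\ell}{x_\ell}$, and let $\bm e_\ell$ be a unit vector. For cycle types we also write
\[
\|\x\|=\sum_\ell\ell x_\ell,\qquad \omega(\x)=\prod_\ell\frac1{\ell^{x_\ell}x_\ell!}.
\]
Let $(n)_L$ be the falling factorial, $\psi_L=(n)_L/n^L$ and $\mu_\ell=\psi_\ell^2/\ell$. Then
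\begin{equation}\label{eq:psi}
1-L^2/n\le\psi_L^2\le e^{1-L^2/n},\qquad \sum_{\ell\ge2}\ell\mu_\ell\le\sqrt n,
\end{equation}
and $\psi_L=e^{-L^2/2n}+o(1)$ uniformly while $L/\sqrt n$ is bounded. There are $\omega(\x)(n)_{\|\x\|}^2$ families of vertex-disjoint cycles of type $\x$, so
\begin{equation}\label{eq:thinmom}
\E\binom{\X^t}{\x}=\omega(\x)\psi_{\|\x\|}^2\prod_\ell t_\ell^{x_\ell}.
\end{equation}

We need three standard lemmas. The first is a Bonferroni inequality.

\begin{lemma}\label{lem:ie}
Let $\Y,\Y'$ be bounded random vectors in $\mathbb Z_{\ge0}^d$. For every $k\ge1$,
\[
2\tv(\Y,\Y')\le\sum_{|\x|<k}2^{|\x|}\left|\E\binom{\Y}{\x}-\E\binom{\Y'}{\x}\right|
+2^k\left(\E\binom{|\Y|}k+\E\binom{|\Y'|}k\right).
\]
The last term vanishes when $k$ is large enough.
\end{lemma}

\begin{proof}
Put
\[
p(\y)=\sum_{|\x|<k}(-1)^{|\x|-|\y|}\binom{\x}{\y}\binom{\Y}{\x}
=\binom{\Y}{\y}\sum_{0\le r<k-|\y|}(-1)^r\binom{|\Y|-|\y|}r .
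\]
If $|\Y|<k$, then $p(\y)=\one_{\{\Y=\y\}}$. Otherwise $|p(\y)|\le\binom{\Y}{\y}\binom{|\Y|-|\y|}{k-|\y|}\one_{\{|\y|<k\}}$, and these bounds sum to $(2^k-1)\binom{|\Y|}k$. In both cases $\sum_{\y}|p(\y)-\one_{\{\Y=\y\}}|\le2^k\binom{|\Y|}k$. Take expectations, do the same for $\Y'$, and use $\sum_{\y}\binom{\x}{\y}=2^{|\x|}$.
\end{proof}

The second is Barbour's generator form of Stein's equation \cite{B}.

\begin{lemma}\label{lem:stein}
Let $h:\mathbb Z_{\ge0}^d\to[0,1]$, let $\mathcal S$ be a set of coordinates, and let $\lambda_a\ge0$ for $a\in\mathcal S$. Let $\bar h(\x)$ be the mean of $h$ after the coordinates $x_a$, $a\in\mathcal S$, are replaced by independent $\Po(\lambda_a)$ variables. There are functions $g_a$ with $|g_a|\le1$ such that
\[
h(\x)-\bar h(\x)=\sum_{a\in\mathcal S}\bigl(\lambda_ag_a(\x)-x_ag_a(\x-\bm e_a)\bigr).
\]
\end{lemma}

\begin{proof}
Start a process $\bm Z^{\x}(s)$ at $\x$. Each coordinate $a\in\mathcal S$ has immigration rate $\lambda_a$ and unit death rate per individual, and the other coordinates are frozen. The generator sends $g(\x)=-\int_0^\infty(\E h(\bm Z^{\x}(s))-\bar h(\x))\,ds$ to $h-\bar h$. This is the stated identity with $g_a(\x)=g(\x+\bm e_a)-g(\x)$. An extra individual is alive at time $s$ with probability $e^{-s}$, so $|g_a|\le1$.
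\end{proof}

\begin{lemma}[{\cite[Theorem 1]{AGG}}]\label{lem:agg}
Let $S=\sum_aS_a$ be a finite sum of indicators. Suppose that $S_a$ is independent of the family $\{S_{a'}:a'\notin\mathcal N_a\}$, where $a\in\mathcal N_a$. Then
\[
|\P(S=0)-e^{-\E S}|\le\sum_a\sum_{a'\in\mathcal N_a}\E S_a\,\E S_{a'}+\sum_a\sum_{a'\in\mathcal N_a\setminus\{a\}}\E[S_aS_{a'}].
\]
\end{lemma}

We also use classical facts about a uniform permutation of $m$ points \cite{ABT}. Its cycle type has binomial moments $\omega(\x)\one_{\{\|\x\|\le m\}}$. As $m\to\infty$, its counts of cycles of fixed lengths $\ell$ tend to independent $\Po(1/\ell)$ variables, and its number of cycles is asymptotically normal with mean and variance $\log m$. Its ranked cycle lengths, divided by $m$, tend to the Poisson--Dirichlet sequence $(P_1,P_2,\dots)$ with parameter $1$. Multiplying this sequence by an independent standard exponential variable gives a Poisson process with intensity $e^{-s}ds/s$ \cite[Chapter 9]{K}. Finally, $\Lambda_\theta$ denotes a variable independent of $(P_k)$ with
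\[
\P(\Lambda_\theta>x)=e^{-\theta x-x^2},\qquad x\ge0.
\]

\section{Random cellwise dependent games}

Apply to each payoff the survival function of its marginal. This gives i.i.d.\ pairs $(u_{ij},v_{ij})$ with uniform marginals. Best responses are now column minima of $u$ and row minima of $v$. For one such pair $(u,v)$, let
\[
K(x,y)=\P(u\le x,v\le y),\quad \alpha(x,y)=\P(v\le y\mid u=x),\quad \beta(y,x)=\P(u\le x\mid v=y).
\]
The letters $\xi$ and $\eta$, with or without subscripts, denote independent minima of $n-1$ uniform variables. Their density is $(n-1)(1-x)^{n-2}$. For $2\le\ell\le n$ define
\begin{equation}\label{eq:t}
t_\ell=\E\prod_{k=1}^\ell\bigl(1-\alpha(\xi_k,\eta_k)\bigr)\bigl(1-\beta(\eta_k,\xi_{k+1})\bigr),\qquad \xi_{\ell+1}=\xi_1.
\end{equation}
Each factor is the probability that the player about to move prefers the next cell of the cycle to the current one.

\begin{theorem}\label{thm:main}
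For every cellwise dependent game, with $t$ given by \eqref{eq:t},
\[
\tv(\X,\X^t)\lesssim n^{-1/2}\qquad\text{and}\qquad\sum_{\ell\ge2}|\E X_\ell-t_\ell\mu_\ell|\lesssim n^{-1/2}.
\]
Conversely, there is $c>0$ such that, for all large $n$, the cycle type of the zero-sum game is at total variation distance at least $cn^{-1/2}$ from every thinning.
\end{theorem}

Inclusion--exclusion handles the cycles of length of order $\sqrt n$, but it loses a polynomial factor on the shorter ones. For those we use Stein's equation. The dependence between short and long cycles is the same in the game and in the thinning, up to a small error. This allows us to bound the distance by half of itself plus $O(n^{-1/2})$.

\subsection{Probability of a family of cycles}

Set
\[
\kappa=\frac{\E N_{\mathbf{PNE}}}n=n\,\E K(\xi,\eta)\le1,\qquad \bk=\kappa+\frac1n,\qquad M=\min\{\sqrt n,1/\kappa\}.
\]
Since $K(x,y)=\int_0^x\alpha(s,y)\,ds$, we have $\kappa=\E\alpha(\xi^+,\eta)$, where $\xi^+$ is the minimum of $n$ uniform variables. We can couple $\xi^+$ to equal $\xi$ with probability $1-1/n$. Hence $\E\alpha(\xi,\eta)$ is within $1/n$ of $\kappa$, and so is $\E\beta(\eta,\xi)$. The $\ell$ factors of \eqref{eq:t} that involve $\alpha$ are independent. Therefore
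\begin{equation}\label{eq:tb}
1-2\ell\bk\le t_\ell\le(1-\E\alpha(\xi,\eta))^\ell\le e^{1-\kappa\ell}.
\end{equation}

We shall use the functions
\[
R(x,y)=\frac{\P(u>x,v>y)}{(1-x)(1-y)},\quad \bar R(x,y)=\frac1{1-\min\{x,y\}},\quad H(x,y)=\frac{K(x,y)+xy}{(1-x)(1-y)}.
\]
They satisfy $0\le R\le\bar R$, $\bar R\ge1$ and $|R-1|\le H$. If $\xi^{(m)}$ is the minimum of $m-1$ uniform variables and $n/2\le m\le n$, then
\begin{equation}\label{eq:H}
\E H(\xi^{(m)},\eta)\lesssim\frac\kappa n+\frac{n-m+1}{n^2}.
\end{equation}
Indeed, up to a bounded factor, the denominator of $H$ turns the two densities into those of minima of $m-2$ and $n-2$ variables. These minima dominate $\xi$ and $\eta$ stochastically and have means $1/(m-1)$ and $1/(n-1)$. Since $K$ is $1$-Lipschitz in each variable, \eqref{eq:H} follows.

\begin{lemma}\label{lem:mom}
For every cellwise dependent game the following hold.
\begin{enumerate}
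\item For every type $\x$, with $L=\|\x\|$,
\[
\left|\E\binom{\X}{\x}-\E\binom{\X^t}{\x}\right|\lesssim\omega(\x)\frac Ln\,e^{-L^2/6n}.
\]
\item Let $y_i=\min_jv_{ij}$. For every $\ell\ge2$ and measurable $f\ge0$,
\[
\E\sum_{i:\ r_i\text{ lies on a }2\ell\text{-cycle}}f(y_i)\lesssim e^{-\kappa\ell/8-\ell^2/6n}\,\E f(\eta).
\]
The same bound holds for columns.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F$ be a family of disjoint proper cycles of type $\x$, with row set $I$ and column set $J$. We may assume $2\le L\le n$. The arcs of $F$ occupy $2L$ distinct cells of $I\times J$, two in each row and column. Call the other cells of $I\times J$ free.

Condition on $x_j=u_{ij}$ for each arc $c_j\to r_i$ of $F$, and on $y_i=v_{ij}$ for each arc $r_i\to c_j$. The cells remain independent. The event $F\subset\D$ asks that these values be the minima of their columns and rows. An arc cell contributes the factor $1-\alpha(x_j,y_i)$ or $1-\beta(y_i,x_j)$, according to its direction. A free cell contributes $(1-x_j)(1-y_i)R(x_j,y_i)$. The cells outside $I\times J$ contribute $\prod_j(1-x_j)^{n-L}\prod_i(1-y_i)^{n-L}$. Each $1-x_j$ and $1-y_i$ thus has total exponent $n-2$, and
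\begin{equation}\label{eq:exact}
\P(F\subset\D)=(n-1)^{-2L}\,\E\Bigl[W\prod_{(i,j)\text{ free}}R(\xi_j,\eta_i)\Bigr].
\end{equation}
Here $W$ is the product of the arc factors, so $\E W=\prod_\ell t_\ell^{x_\ell}$. A weight $f(y_i)$ on the left becomes a weight $f(\eta_i)$ on the right.

Fix $(i,j)\in I\times J$. Let $Q_1$ be the product of the factors $1-\alpha$ of the arcs that meet neither $r_i$ nor $c_j$, and put
\[
Q_2=\prod_{j'\ne j}\frac1{1-\xi_{j'}}\prod_{i'\ne i}\frac1{1-\eta_{i'}},\qquad
Q_3=\prod_{i'\ne i,\ j'\ne j}\bar R(\xi_{j'},\eta_{i'}).
\]
Then
\begin{equation}\label{eq:Q}
W\prod_{(i',j')\in(I\times J)\setminus\{(i,j)\}}\bar R(\xi_{j'},\eta_{i'})\le Q_1Q_2Q_3,
\end{equation}
and the right side is independent of $(\xi_j,\eta_i)$. The product $Q_1$ has at least $L-2$ independent factors, so $\E Q_1^8\le\E Q_1\lesssim e^{-\kappa L}$. Also $\E Q_2^8=(\frac{n-1}{n-9})^{2L-2}\lesssim1$.

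For $Q_3$ we use Hoeffding's device for $U$-statistics \cite{Ho}. Put $k=L-1$ and split the $k\times k$ array into $k$ perfect matchings. Factors within one matching are independent, and $\min\{\xi,\eta\}$ is the minimum of $2n-2$ uniform variables. H\"older's inequality gives
\[
\E Q_3^{4/3}\le\bigl(\E\bar R(\xi,\eta)^{4k/3}\bigr)^k=\Bigl(1-\frac{2k}{3(n-1)}\Bigr)^{-k}\le3^{L^2/n},
\]
where we used $1-2s/3\ge3^{-s}$ on $[0,1]$. Since $\frac34\log3<\frac56$, H\"older's inequality with exponents $8,8,4/3$ yields
\begin{equation}\label{eq:holder}
\E[Q_1Q_2Q_3]\lesssim e^{-\kappa L/8+5L^2/6n}.
\end{equation}

For Part 1, expand $\prod R-1$ as a telescoping sum over the free cells. By \eqref{eq:H}, \eqref{eq:Q} and \eqref{eq:holder},
\[
\bigl|(n-1)^{2L}\P(F\subset\D)-\E W\bigr|\lesssim L^2\,\frac{\bk}n\,e^{-\kappa L/8+5L^2/6n}\lesssim\frac Ln\,e^{5L^2/6n}.
\]
Multiply by $\omega(\x)(n)_L^2(n-1)^{-2L}=\omega(\x)\psi_L^2(1+O(L/n))$, and use \eqref{eq:psi} and \eqref{eq:thinmom}.

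For Part 2, let $F$ be one $2\ell$-cycle through $r_i$, and choose any $j\in J$. Bound the factor omitted from \eqref{eq:Q} by $\bar R(\xi_j,\eta_i)\le(1-\xi_j)^{-1}$, which has bounded mean. We obtain
\[
\E[f(y_i);F\subset\D]\lesssim(n-1)^{-2\ell}e^{-\kappa\ell/8+5\ell^2/6n}\,\E f(\eta).
\]
Summing over the $(n)_\ell^2$ pairs $(F,i)$ finishes the proof.
\end{proof}

\subsection{Cycle counts}

For a type $\x$ with $\|\x\|\le n$, define a random type $\Theta_\ell\x$ as follows. Take disjoint cycles of type $\x$, choose $\ell$ rows and $\ell$ columns uniformly at random, and delete every cycle that meets them. Clearly
\begin{equation}\label{eq:theta}
\P(\Theta_\ell\x\ne\x)\le2\ell\|\x\|/n.
\end{equation}
We write $\lambda_\ell=t_\ell\mu_\ell$.

\begin{lemma}\label{lem:palm}
Let $|f|\le1$ and $2\le\ell\le n$. For an arbitrary thinning,
\[
\E[X^t_\ell f(\X^t-\bm e_\ell)]=\lambda_\ell\,\E f(\Theta_\ell\X^t).
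\]
For a cellwise dependent game, with $t$ given by \eqref{eq:t},
\[
\bigl|\E[X_\ell f(\X-\bm e_\ell)]-\lambda_\ell\,\E f(\Theta_\ell\X)\bigr|\lesssim\ep_\ell:=\frac1n\Bigl(1+\frac\ell{\sqrt n}\Bigr)e^{-\ell^2/6n}.
\]
\end{lemma}

\begin{proof}
For a possible $2\ell$-cycle $C$, let $\X^{(C)}$ count the proper cycles that avoid its vertices. Then
\[
\E[X_\ell f(\X-\bm e_\ell)]=\sum_C\E[f(\X^{(C)});C\subset\D].
\]
By invariance under permutations of rows and columns, $\X^{(C)}$ has the law of $\Theta_\ell\X$. The same facts hold for a thinning. There, the event that $C$ is present and kept is independent of the kept cycles avoiding $C$. This proves the first assertion.

For the second, Lemma~\ref{lem:mom} gives $|\E X_\ell-\lambda_\ell|\lesssim\ep_\ell$. It remains to prove
\begin{equation}\label{eq:cov}
\sum_C\P(C\subset\D)\,\bigl|\E[f(\X^{(C)})\mid C\subset\D]-\E f(\X^{(C)})\bigr|\lesssim\ep_\ell.
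\end{equation}
If $\ell>n/2$, the left side is at most $2\E X_\ell\lesssim\ep_\ell$. So let $m=n-\ell\ge n/2$.

Let $I,J$ be the rows and columns of $C$. Let $\mathcal D'$ be the digraph of the $m\times m$ subgame on $I^c\times J^c$, with column minima $x'_j$ and row minima $y'_i$. A cycle avoiding $C$ belongs to $\D$ exactly when it belongs to $\mathcal D'$, its columns $j$ satisfy $u_{ij}>x'_j$ for all $i\in I$, and its rows $i$ satisfy $v_{ij}>y'_i$ for all $j\in J$.

Condition on $C\subset\D$ and on the cells of $I\times J$. This fixes the minima $y_i$ for $i\in I$ and $x_j$ for $j\in J$. The other cells remain independent. Those in $I\times J^c$ are conditioned on $v_{ij}>y_i$, those in $I^c\times J$ on $u_{ij}>x_j$, and the subgame is unconditioned. We can generate this law from unconditioned cells by redrawing, from its conditional law, each cell that violates its constraint.

Given the subgame, redrawing changes the truth of $u_{ij}>x'_j$ at a cell $(i,j)\in I\times J^c$ with probability at most
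\[
K(x'_j,y_i)+y_i\,\frac{x'_j}{1-y_i}\le H(x'_j,y_i).
\]
This matters only if $c_j$ lies on a proper cycle of $\mathcal D'$. By monotonicity of $K$, the parameter $\kappa$ of the subgame is at least $m\kappa/n\ge\kappa/2$. Part 2 of Lemma~\ref{lem:mom}, whose proof needs only $m\ge10$, applies to the subgame. Summed over all lengths, it gives
\[
\E\sum_{j:\ c_j\text{ on a proper cycle of }\mathcal D'}H(x'_j,y)\lesssim M\,\E H(\xi^{(m)},y)\qquad\text{for every }y.
\]
Now apply Part 2 to the full game, with the right side as a function of $y$. By \eqref{eq:H}, the cells of $I\times J^c$ contribute to \eqref{eq:cov} at most a constant times
\[
e^{-\ell^2/6n}M\,\E H(\xi^{(m)},\eta)\lesssim e^{-\ell^2/6n}M\Bigl(\frac\kappa n+\frac\ell{n^2}\Bigr)\le\ep_\ell.
\]
The cells of $I^c\times J$ obey the same bound, with the players exchanged.
\end{proof}

Note that $\sum_\ell\ep_\ell\lesssim n^{-1/2}$ and $\sum_\ell\ell\ep_\ell\lesssim1$. Given $b\le n$ and a function $h$ with values in $[0,1]$, apply Lemma~\ref{lem:stein} to the coordinates $\ell\le b$, and set
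\[
h_1(\x)=\sum_{\ell\le b}\lambda_\ell\bigl(g_\ell(\x)-\E g_\ell(\Theta_\ell\x)\bigr).
\]
For an arbitrary thinning, Lemma~\ref{lem:palm} and \eqref{eq:theta} give
\begin{equation}\label{eq:st1}
\E h(\X^t)=\E\bar h(\X^t)+\E h_1(\X^t),\qquad |h_1(\x)|\le\frac{4\|\x\|}n\sum_{\ell\le b}\ell\lambda_\ell\le\frac{4b\|\x\|}n.
\end{equation}
For the game, with $t$ given by \eqref{eq:t}, they give
\begin{equation}\label{eq:st2}
\E h(\X)=\E\bar h(\X)+\E h_1(\X)+O(n^{-1/2}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bound on the means is Part 1 of Lemma~\ref{lem:mom}, summed over $\x=\bm e_\ell$.

\textbf{Upper bound.} Put $\Delta(\x)=\P(\X=\x)-\P(\X^t=\x)$ and $\delta=\sum_{\x}|\Delta(\x)|$. Apply Lemma~\ref{lem:palm} with $f(\y)=\operatorname{sgn}\Delta(\y+\bm e_\ell)$ and subtract its two assertions. Since the same random map $\Theta_\ell$ occurs in both,
\[
\sum_{\x}x_\ell|\Delta(\x)|\le\lambda_\ell\delta+O(\ep_\ell).
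\]
Multiplying by $\ell$ and summing, we get
\begin{equation}\label{eq:weighted}
\sum_{\x}\|\x\|\,|\Delta(\x)|\le\delta\sqrt n+O(1).
\end{equation}

Take $b=\sqrt n/16$. We have $(L/n)e^{-L^2/6n}\lesssim n^{-1/2}e^{-L/\sqrt n}$. Summing over the types supported on $\ell>b$,
\begin{equation}\label{eq:longsum}
\sum_{\x}2^{|\x|}\omega(\x)\frac{\|\x\|}n\,e^{-\|\x\|^2/6n}\lesssim n^{-1/2}\exp\Bigl(2\sum_{\ell>b}\frac{e^{-\ell/\sqrt n}}\ell\Bigr)\lesssim n^{-1/2}.
\end{equation}
By Lemmas~\ref{lem:ie} and~\ref{lem:mom}, the restrictions of $\X$ and $\X^t$ to $\ell>b$ are therefore at distance $O(n^{-1/2})$.

Let $h=\one_{\{\Delta>0\}}$. The function $\bar h$ depends only on the coordinates $\ell>b$. Subtracting \eqref{eq:st1} from \eqref{eq:st2} and using \eqref{eq:weighted},
\[
\frac\delta2=\E h(\X)-\E h(\X^t)\le O(n^{-1/2})+\frac{4b}n\sum_{\x}\|\x\|\,|\Delta(\x)|\le O(n^{-1/2})+\frac\delta4.
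\]
Thus $\delta\lesssim n^{-1/2}$.

\textbf{Lower bound.} Let $N$ and $N'$ count the cycles with $\ell>\sqrt n$ in the zero-sum game and in the independent game. In the zero-sum game $K(x,y)\le xy$, so $\kappa\le1/n$ and $\prod_\ell t_\ell^{x_\ell}\ge1-4\|\x\|/n$. By Lemma~\ref{lem:mom} and \eqref{eq:longsum},
\[
\sum_{k\ge1}\left|\E\binom Nk-\E\binom{N'}k\right|\lesssim n^{-1/2}.
\]
By \cite[Theorem 6.2]{KLZ}, a given proper $2\ell$-cycle occurs in the zero-sum game with probability at least $(n-1)^{-2\ell}(1-\ell^2/(n-2)^2-8n^2\ell^24^{-n})$. Hence, for large $n$, $\E X_\ell\ge(1+\ell/n)\mu_\ell$ whenever $\sqrt n<\ell\le n^{2/3}$. Since $\sum_{\ell>n^{2/3}}\mu_\ell=o(n^{-1/2})$, we get $\E N-\E N'\ge c_1n^{-1/2}$ with $c_1>0$. For $0<z<1$, the binomial expansion now gives
\[
\E(1-z)^{N'}-\E(1-z)^N\ge(c_1z-O(z^2))\,n^{-1/2}.
\]
Thinning can only increase $(1-z)^{N'}$. Taking $z$ to be a small constant completes the proof.
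\end{proof}

The thinning has a simpler description in each of the ranges $\kappa\to0$ and $\kappa\sqrt n\to\infty$. Put
\[
\gamma=(1-t_2)/2,\qquad\text{so that}\qquad \bk/2-1/n\le\gamma\le2\bk
\]
by \eqref{eq:tb}. Lemma~\ref{lem:mom} gives $\E X_2=\frac12-\gamma+O(1/n)$, so $\gamma$ measures the shortage of $4$-cycles.

\begin{theorem}\label{thm:perm}
Consider any cellwise dependent game.
\begin{enumerate}
\item Let $\bm\Pi$ be the cycle type, without fixed points, of a uniform permutation of a random number $\nu$ of points, where $\P(\nu\ge L)=e^{-\gamma L}\psi_L^2$. Then $\tv(\X,\bm\Pi)\lesssim\sqrt{\bk}$.
\item The total variation distance from $\X$ to a vector of independent $\Po(t_\ell\mu_\ell)$ variables is $O(n^{-1/2}+1/(n\kappa^2))$.
\item If $\alpha$ and $\beta$ are nonincreasing in their first arguments, then $\gamma=2\kappa+O(\kappa^2+1/n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
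\textbf{Part 1.} Place the variables of \eqref{eq:t} on the vertices of a $2\ell$-cycle. Given these, block each arc $a\in\mathbb Z/2\ell\mathbb Z$ independently, with the corresponding probability $\alpha$ or $\beta$. Then $t_\ell$ is the probability that no arc is blocked. Each arc is blocked with probability at most $\bk$, and vertex-disjoint arcs are blocked independently.

Let $S_a$ indicate that $a$ is blocked and $a-1$ is not, and let $S=\sum_aS_a$. If $S=0$, then either no arc or every arc is blocked. Hence $|\P(S=0)-t_\ell|\le\bk^2$. We have $\E S=\ell\gamma_0$, where
\begin{equation}\label{eq:g0}
\gamma_0=\E\alpha(\xi,\eta)+\E\beta(\eta,\xi)-\E[\alpha(\xi_1,\eta)\beta(\eta,\xi_2)]-\E[\beta(\eta_1,\xi)\alpha(\xi,\eta_2)]\in[0,2\bk].
\end{equation}
Moreover $S_aS_{a+1}=0$, $\E[S_aS_{a+2}]\le\bk^2$, and $S_a$ is independent of the indicators at cyclic distance at least $3$. Lemma~\ref{lem:agg} gives $|t_\ell-e^{-\gamma_0\ell}|\lesssim\ell\bk^2$. The case $\ell=2$ shows that $\gamma=\gamma_0+O(\bk^2)$. Together with \eqref{eq:tb}, this yields
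\[
|t_\ell-e^{-\gamma\ell}|\lesssim\min\{\ell\bk^2,e^{-\bk\ell/2}\}\le\bk\sqrt\ell\,e^{-\bk\ell/4}.
\]
The thinnings by $(t_\ell)$ and by $(e^{-\gamma\ell})$ are thus at distance at most $\sum_\ell|t_\ell-e^{-\gamma\ell}|/\ell\lesssim\sqrt{\bk}$. By \eqref{eq:thinmom}, the second one has binomial moments $\omega(\x)\P(\nu\ge\|\x\|)$, so it has the law of $\bm\Pi$. Now apply Theorem~\ref{thm:main}.

\textbf{Part 2.} Use Theorem~\ref{thm:main} and \eqref{eq:st1} with $b=n$. By \eqref{eq:tb}, $\E\|\X^t\|=\sum_\ell\ell\lambda_\ell\lesssim1/\kappa$.

\textbf{Part 3.} The function $y\mapsto\E\alpha(\xi,y)$ is nondecreasing and $y\mapsto\E\beta(y,\xi)$ is nonincreasing. By Chebyshev's association inequality, the third term of \eqref{eq:g0} has size at most $\bk^2$. The same holds for the fourth.
\end{proof}

\subsection{Longest cycles and total cycle count}

\begin{theorem}\label{thm:long}
Consider any sequence of cellwise dependent games.
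\begin{enumerate}
\item If $\gamma\sqrt n\to\theta\in[0,\infty)$, then $n^{-1/2}(\ell_{(1)},\ell_{(2)},\dots)\overset d\to\Lambda_\theta\,(P_1,P_2,\dots)$.
\item If $\gamma\to0$ and $\gamma\sqrt n\to\infty$, then $\gamma(\ell_{(1)},\ell_{(2)},\dots)$ converges in distribution to the ranked points of a Poisson process with intensity $e^{-s}ds/s$.
\item $\tv(\X,\X^{\rm ind})\to0$ if and only if $\E N_{\mathbf{PNE}}=o(\sqrt n)$.
\item $\E T=\log M+O(1)$. If $\kappa\to0$, then $(T-\log M)/\sqrt{\log M}\overset d\to\mathcal N(0,1)$, and the $X_\ell$ with fixed $\ell$ tend to independent $\Po(1/\ell)$ variables.
\end{enumerate}
\end{theorem}

\begin{proof}
In Parts 1 and 2 we have $\bk\to0$, so Theorem~\ref{thm:perm} lets us replace $\X$ by $\bm\Pi$. In Part 1, $\nu/\sqrt n\overset d\to\Lambda_\theta$. In Part 2, $\gamma\nu$ tends to a standard exponential variable. Both claims follow from the facts on permutations.

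For Part 3, \eqref{eq:tb} gives $\tv(\X^t,\X^{\rm ind})\le\sum_\ell(1-t_\ell)\mu_\ell\le2\bk\sqrt n$, which proves sufficiency. If $\kappa\sqrt n\not\to0$, pass to a subsequence on which $\gamma\sqrt n\to\theta\in(0,\infty]$. For finite $\theta$, the variable $\ell_{\max}/\sqrt n$ tends to $\Lambda_\theta P_1$. For $\theta=\infty$ it tends to $0$, because $\E\|\X^t\|\lesssim1/\kappa$. Both limits have smaller mean than the limit $\Lambda_0P_1$ in the independent game.

For Part 4, \eqref{eq:psi} and \eqref{eq:tb} give $t_\ell\psi_\ell^2=1-O(\ell/M)$ for $\ell\le M$, and $t_\ell\psi_\ell^2\lesssim e^{-\ell/M}$ for $\ell>M$. Hence $\sum_\ell t_\ell\mu_\ell=\log M+O(1)$, and Theorem~\ref{thm:main} gives the mean. If $\kappa\to0$, then $M\to\infty$ and $\nu/M$ is bounded away from $0$ and $\infty$ in probability. The remaining claims again follow from the facts on permutations.
\end{proof}

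The zero-sum game falls under Part 1 with $\theta=0$. For other laws it remains to estimate $\kappa$ and $\gamma$. We illustrate this with the correlation parameter suggested in \cite{KLZ}. The calculation is of a kind familiar from the theory of records \cite{G}.

\begin{example}
Let the pairs be standard bivariate normal with fixed correlation $\rho<1$. If $\rho\le0$, then $K(x,y)\le xy$ by Slepian's inequality, so $\kappa\le1/n$.

Let $\rho>0$, let $\Phi$ be the normal distribution function, and define $z$ by $\Phi(z)=1-1/n$. We have $\kappa=n\E[\Phi(a_{11})^{n-1}\Phi(b_{11})^{n-1}]$. At $(z+s/z,z+s'/z)$, the density of the pair is
\[
\bigl(2\pi\sqrt{1-\rho^2}\bigr)^{-1}e^{-(z^2+s+s')/(1+\rho)}
\]
times a factor that is at most $1$ and tends to $1$. The concave functions $(n-1)\log\Phi(z+s/z)$ converge to $-e^{-s}$, so they are at most $\min\{0,2s+4\}$ for large $n$. Dominated convergence and $e^{-z^2/2}\sim\sqrt{2\pi}\,z/n$ give
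\[
\kappa\sim\frac{\Gamma(1/(1+\rho))^2}{\sqrt{1-\rho^2}}\,(4\pi\log n)^{-\rho/(1+\rho)}\,n^{-(1-\rho)/(1+\rho)}.
\]
Thus $\tv(\X,\X^{\rm ind})\to0$ exactly when $\rho\le1/3$. For $1/3<\rho<1$, Theorem~\ref{thm:perm} gives $\gamma\sim2\kappa$, and Part 2 of Theorem~\ref{thm:long} applies.
\end{example}

\section{Random mirror dependent games}\label{sec:mirror}

Call $i$ the \emph{index} of both $r_i$ and $c_i$, and write the arcs as $r_i\to c_{f(i)}$ and $c_i\to r_{f'(i)}$. The pair $(f(i),f'(i))$ is a function of the payoffs $(a_{ki},b_{ik})$, $k\le n$. These pairs are therefore i.i.d.\ in $i$. By exchangeability in $k$, their law is determined by
\[
\sigma=\P(f(1)=f'(1)).
\]
The antisymmetric, independent and symmetric games have $\sigma=0$, $1/n$ and $1$.

\subsection{Cyclic vertices and repeated indices}

We couple all values of $\sigma$. Take independent uniform variables $\zeta_i\in[0,1]$ and $f(i)\in\{1,\dots,n\}$, and a further index $f''(i)$ uniform among those different from $f(i)$. Put $f'(i)=f(i)$ if $\zeta_i\le\sigma$, and $f'(i)=f''(i)$ otherwise.

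\begin{lemma}\label{lem:cyclic}
Given $(\zeta_i)$, each vertex lies on a cycle with probability $O(n^{-1/2})$. Consequently $\E\|\X\|\lesssim\sqrt n$, and the expected number of cycles present for exactly one of two parameters $\sigma,\sigma'$ is $O(|\sigma-\sigma'|\sqrt n)$.
\end{lemma}

\begin{proof}
Start at a vertex of index $i$ and reveal arcs one at a time until a vertex repeats. Let $\tau$ be the number of arcs revealed. When the walk first reaches its $k$th distinct index, it has visited at least $(k-1)/2$ vertices on the opposite side, and its next arc is uniform. So it meets more than $k$ indices with probability at most $e^{-k(k-1)/4n}$. Each index accounts for at most two arcs, whence $\E\tau\lesssim\sqrt n$.

As long as no revealed arc has a head of index $i$, the next arc has such a head with conditional probability at most $1/(n-1)$. Thus the starting vertex is cyclic with probability at most $\E\tau/(n-1)$. Finally, a cycle present for only one of the two parameters passes through some $c_i$ with $\zeta_i$ between $\sigma$ and $\sigma'$.
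\end{proof}

In particular, the cycle type of the antisymmetric game is within $O(n^{-1/2})$ of $\X^{\rm ind}$.

In all remaining proofs we use the following model. Each index is independently \emph{tied} with probability $\sigma$, and \emph{loose} otherwise. At a tied index $f(i)=f'(i)$ is uniform. At a loose index $f(i)$ and $f'(i)$ are independent and uniform. This model has parameter $\sigma+(1-\sigma)/n$. By Lemma~\ref{lem:cyclic}, passing to it changes the law of $\X$ and the value of $\E T$ by $O(n^{-1/2})$.

A \emph{tied orbit} is a cycle of the map $f$ whose indices are all tied. A tied orbit of size $m$ gives one $2m$-cycle of $\D$ if $m$ is odd, and two $m$-cycles if $m$ is even. No other cycle uses its indices. Every remaining cycle of $\D$ has a loose index, and we call it \emph{loose}. Let $U_m$ count the tied orbits of size $m\ge3$, and let $V_\ell$ count the loose $2\ell$-cycles. Then
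\begin{equation}\label{eq:decomp}
X_\ell=V_\ell+2U_{2\ell}+U_\ell\one_{\{\ell\text{ odd}\}},\qquad \E U_m=\sigma^m\psi_m/m.
\end{equation}
A $2\ell$-cycle is \emph{plain} if it has $2\ell$ distinct indices. The expected number of plain $2\ell$-cycles is $\psi_{2\ell}/\ell$, and that of plain loose ones is $(1-\sigma^{2\ell})\psi_{2\ell}/\ell$.

\begin{lemma}\label{lem:runs}
Let $\ell_1,\dots,\ell_k\ge2$ have sum $L$. Write the expected number of ordered $k$-tuples of distinct loose cycles with these half-lengths as $G/(\ell_1\cdots\ell_k)$.
\begin{enumerate}
\item $G\le e^{L^2/n}$. Tuples in which an index is repeated contribute at most $e^{L^2/n}-1$ to $G$.
\item If $k=2$, pairs of cycles that share an index contribute at most $(2\ell_1\ell_2/n)e^{L^2/n}$ to $G$.
\item Fix $k$ and $0<\ep<A$. If $(1-\sigma)\sqrt n\to\infty$, then $G=e^{-L^2/n}+o(1)$, uniformly for $\ep\sqrt n\le\ell_i\le A\sqrt n$.
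\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\sigma<1$. Take a template of $k$ alternating cycles with the given half-lengths. It has $L$ row positions and $L$ column positions. A labelling assigns indices injectively to the row positions and injectively to the column positions. Then $G$ is the expected number of labellings that give $k$ loose cycles of $\D$.

In such a labelling, call two positions \emph{twins} if they have the same index. If this index is tied, their successors are also twins. Since the cycles are loose, moving forward from any twin pair leads to a loose twin pair. The twin pairs thus split uniquely into \emph{runs}. A run of length $h$ consists of a loose twin pair, its \emph{end}, and the $h-1$ tied twin pairs immediately before it.

Conversely, choose $j$ disjoint row--column pairs of positions as ends. There are $(L)_j^2/j!$ choices. Give them lengths $h_1,\dots,h_j\ge1$ with sum $Z$, and let $\mathcal G$ be the condition that the resulting runs occupy $2Z$ distinct positions. Under $\mathcal G$, exactly $(n)_{2L-Z}$ labellings have these twins and no others.

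For each of these labellings, the probability of the required arcs and marks factors over indices. An unshared index contributes $1/n$, a tied twin pair $\sigma/n$, and a loose twin pair $(1-\sigma)/n^2$. A cycle that contains no end position has no twins, and it is loose with probability $1-\sigma^{2\ell_i}$. Let $\chi$ be the product of these last probabilities. The total weight of the choice is
\[
\psi_{2L-Z}\,\chi\,n^{-j}\prod_{r=1}^j(1-\sigma)\sigma^{h_r-1}.
\]
Therefore
\begin{equation}\label{eq:runs}
G=\sum_{j=0}^L\frac{(L)_j^2}{j!\,n^j}\,\E\bigl[\one_{\mathcal G}\,\chi\,\psi_{2L-Z}\bigr],
\end{equation}
where the ends are uniformly random and the $h_r$ are independent geometric variables with mean $1/(1-\sigma)$.

The $j$th term is at most $(L^2/n)^j/j!$, and a repeated index requires $j\ge1$. This proves Part 1. In Part 2, some end must be one of the $2\ell_1\ell_2$ pairs that join the two cycles. Choosing this end first gives the bound.

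In Part 3, fix $j$. Then $Z/\sqrt n\to0$ in probability, and $\chi\to1$. Once $Z<\ep\sqrt n$, the condition $\mathcal G$ can fail only if two end positions lie within distance $Z$ on a cycle. Given the lengths, this has probability $O(j^2Z/L)$. The $j$th term is thus $e^{-2L^2/n}(L^2/n)^j/j!+o(1)$, uniformly. The bound $(kA)^{2j}/j!$ allows us to sum over $j$.
\end{proof}

\subsection{Cycle counts}

\begin{theorem}\label{thm:mirror}
Consider mirror dependent games with $(1-\sigma)\sqrt n\to\infty$. Let $\bm V^*$ be the thinning that keeps a $2\ell$-cycle with probability $1-\sigma^{2\ell}$. Let $U^*_m\sim\Po(\sigma^m/m)$ be independent of one another and of $\bm V^*$, and put
\[
X^*_\ell=V^*_\ell+2U^*_{2\ell}+U^*_\ell\one_{\{\ell\text{ odd}\}}.
\]
Then $\tv(\X,\X^*)\to0$.
\end{theorem}

\begin{proof}
Fix $0<\ep<1<A$ and let $b=\ep\sqrt n$. A \emph{small object} is a tied orbit of size $3\le m\le b$ or a plain loose cycle with $2\le\ell\le b$. Let $\bm S$ count the small objects by kind and size. Let $\Y=(V_\ell)_{b<\ell\le A\sqrt n}$ and $\bm N=(\bm S,\Y)$.

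We first bound what $\bm N$ leaves out. The expected number of tied orbits larger than $b$ is at most $1/(b(1-\sigma))\to0$, and the same bound holds for $\sum_{m>b}\E U^*_m$. The expected number of non-plain loose cycles with $\ell\le b$ is $O(\ep^2)$, by Lemma~\ref{lem:runs}. The expected number of cycles with $\ell>A\sqrt n$ is $O(1/A)$, both in $\D$ and in $\bm V^*$.

Next apply Lemma~\ref{lem:stein} to the coordinates of $\bm S$, with $\lambda_a=\E S_a$. For a possible small object $o$, let $\one_o$ be its indicator, $a(o)$ its coordinate and $|o|$ its number of indices. Let $\bm N^o$ count only those orbits and cycles counted by $\bm N$ that share no index with $o$. It is independent of $\one_o$. Hence
\[
|\E h(\bm N)-\E\bar h(\bm N)|\le2\sum_o\E\one_o\,\P(\bm N\ne\bm N^o)+2\sum_o\P\bigl(\one_o=1,\ \bm N-\bm e_{a(o)}\ne\bm N^o\bigr).
\]
By Lemma~\ref{lem:cyclic}, $\P(\bm N\ne\bm N^o)\lesssim|o|/\sqrt n$. Since $\sum_o|o|\,\E\one_o\le3b$, the first sum is $O(\ep)$. The event in the second sum requires $o$ to be a loose cycle that shares an index with another loose cycle of half-length at most $A\sqrt n$. By Part 2 of Lemma~\ref{lem:runs}, that sum is at most $2\ep Ae^{4A^2}$.

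So, at a cost $O(\ep Ae^{4A^2})$, we may replace $\bm S$ by Poisson variables that are independent of one another and of $\Y$. By \eqref{eq:st1}, we may do the same with the coordinates $\ell\le b$ of $\bm V^*$, at a cost of at most $4\ep$. By \eqref{eq:psi}, the two lists of Poisson means differ in total by
\[
\sum_{3\le m\le b}\frac{\sigma^m(1-\psi_m)}m+\sum_{2\le\ell\le b}\frac{(1-\sigma^{2\ell})\,|\psi_{2\ell}-\psi_\ell^2|}\ell=O(\ep^2).
\]

It remains to compare $\Y$ with $\Y^*=(V^*_\ell)_{b<\ell\le A\sqrt n}$. Fix $k$. By Part 3 of Lemma~\ref{lem:runs} and by \eqref{eq:thinmom}, both $\E\binom{\Y}{\x}$ and $\E\binom{\Y^*}{\x}$ equal $\omega(\x)(e^{-\|\x\|^2/n}+o(1))$, uniformly over the types $\x$ supported in this range with $|\x|\le k$. For these types, $\sum_{|\x|=r}\omega(\x)\le(A/\ep)^r/r!$. Lemma~\ref{lem:ie} gives $\limsup\tv(\Y,\Y^*)\le(2A/\ep)^k/k!$ for every $k$, so $\tv(\Y,\Y^*)\to0$.

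In view of \eqref{eq:decomp}, we have shown that $\limsup\tv(\X,\X^*)\lesssim\ep Ae^{4A^2}+1/A$. Let $\ep\to0$ and then $A\to\infty$.
\end{proof}

The next theorem shows that the change from independent to symmetric behavior of the long cycles takes place exactly at the scale $1-\sigma\asymp n^{-1/2}$. Let $\X^{\rm sym}$ be the cycle type of the symmetric game.

\begin{theorem}\label{thm:threshold}
For any sequence of mirror dependent games:
\begin{enumerate}
\item $\tv(\X,\X^{\rm sym})\to0$ if and only if $(1-\sigma)\sqrt n\to0$;
\item $\tv\bigl((X_\ell)_{\ell>\sqrt n},(X^{\rm ind}_\ell)_{\ell>\sqrt n}\bigr)\to0$ if and only if $(1-\sigma)\sqrt n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part 1.} Sufficiency is in Lemma~\ref{lem:cyclic}. Suppose that $(1-\sigma)\sqrt n$ is bounded away from zero along a subsequence. Let $N$ count the loose cycles with even $\ell\in(\sqrt n,2\sqrt n]$. The plain ones alone keep $\E N$ bounded away from zero, and $\E N^2=O(1)$ by Lemma~\ref{lem:runs}. So $\P(N\ge1)\ge(\E N)^2/\E N^2$ is bounded away from zero. By the same lemma, two of these cycles have equal length with probability $O(n^{-1/2})$. Thus, with probability bounded away from zero, some even $\ell$ has $V_\ell=1$, and then $X_\ell$ is odd. This is impossible in a symmetric game.

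\textbf{Part 2.} If $(1-\sigma)\sqrt n\to\infty$, then $\sum_{m>\ep\sqrt n}\sigma^m/m\to0$ for each $\ep>0$. Theorem~\ref{thm:mirror} therefore gives
\begin{equation}\label{eq:longind}
\tv\bigl((X_\ell)_{\ell>\ep\sqrt n},(X^{\rm ind}_\ell)_{\ell>\ep\sqrt n}\bigr)\to0.
\end{equation}
Suppose instead that $(1-\sigma)\sqrt n$ is bounded along a subsequence. Let $N$ count the tied orbits of even size in $(2\sqrt n,4\sqrt n]$. Then $\E N$ is bounded away from zero and $\E[N(N-1)]\le(\E N)^2$. So, with probability bounded away from zero, $X_\ell\ge2$ for some $\ell>\sqrt n$. In the independent game this event has probability at most $\sum_{\ell>\sqrt n}\ell^{-2}\to0$.
\end{proof}

\begin{example}
Start from a symmetric game and redraw each entry of $\bm B$ independently with probability $p$. The maximum of a row can move only if its old or its new position was redrawn, so $1-\sigma\le2p$. A given redrawn entry is the maximum both before and after with probability at most $\E\xi^2=2/(n(n+1))$, by the Cauchy--Schwarz inequality. Hence $1-\sigma\ge p(1-\frac2{n+1})$. The symmetric cycle law survives the perturbation exactly when $p\sqrt n\to0$.
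\end{example}

\subsection{Longest cycle and total cycle count}

\begin{theorem}\label{thm:mirrorlong}
For any sequence of mirror dependent games,
\[
\E T=\frac12\log n+\frac12\log\min\Bigl\{\sqrt n,\frac1{1-\sigma}\Bigr\}+O(1),
\]
and $\ell_{\max}/\sqrt n$ is bounded away from $0$ and $\infty$ in probability. Moreover,
\[
\frac{\ell_{\max}}{\sqrt n}\overset d\to
\begin{cases}
\Lambda_0P_1,&\text{if }(1-\sigma)\sqrt n\to\infty,\\
\sqrt2\,\Lambda_0\max_k(s_kP_k),&\text{if }(1-\sigma)\sqrt n\to0,
\end{cases}
\]
where the $s_k$ are i.i.d., uniform on $\{1/2,1\}$, and independent of $\Lambda_0$ and $(P_k)$.
\end{theorem}

\begin{proof}
\textbf{Total count.} A proper cycle is plain, or comes from an odd tied orbit, or is loose and not plain. The first kind contributes $\sum_\ell\psi_{2\ell}/\ell=\frac12\log n+O(1)$.

Let $M'=\min\{\sqrt n,1/(1-\sigma)\}$. Then $\sigma^\ell\psi_\ell$ is $1-O(\ell/M')$ for $\ell\le M'$, and $O(e^{-\ell/2M'})$ for $\ell>M'$. The second kind therefore contributes $\sum_{\ell\ge3\text{ odd}}\sigma^\ell\psi_\ell/\ell=\frac12\log M'+O(1)$. By Lemmas~\ref{lem:cyclic} and~\ref{lem:runs}, the third kind contributes at most
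\[
\sum_{\ell\le\sqrt n}\frac{e^{\ell^2/n}-1}\ell+\frac{\E\|\X\|}{\sqrt n}=O(1).
\]

\textbf{Order of $\ell_{\max}$.} The upper bound follows from $\E\|\X\|\lesssim\sqrt n$. For the lower bound we use the second moment method, as in \cite{KLZ}. Let $N$ count the plain cycles with $\ep\sqrt n<\ell\le\sqrt n$. Then $\E N\ge(e^{-2}+o(1))\log(1/\ep)$. Cycles without a common index occur independently. Two cycles of $\D$ with a common index either come from one tied orbit or are both loose. Part 2 of Lemma~\ref{lem:runs} thus gives $\operatorname{Var}N\le2\E N+2e^4$. By Chebyshev's inequality, $\limsup_n\P(N=0)\to0$ as $\ep\to0$.

\textbf{Limit laws.} The first limit follows from \eqref{eq:longind} and Theorem~\ref{thm:long}. For the second, Theorem~\ref{thm:threshold} lets us take $\sigma=1$. The cycle type of the uniform mapping $f$ has binomial moments $\omega(\x)\psi_{\|\x\|}$. It is therefore the type of a uniform permutation of $\nu'$ points, where $\P(\nu'\ge L)=\psi_L$. In particular $\nu'/\sqrt n\overset d\to\sqrt2\Lambda_0$.

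List the cycles of this permutation by their least elements. Each length is uniform between $1$ and the number of points still unused. Hence the parities of the first $k$ lengths are asymptotically fair and independent, also of $\nu'/\sqrt n$ and of the rescaled lengths. The expected proportion of points left after $k$ cycles is at most $2^{-k}$. An orbit of size $m$ gives half-length $m$ if $m$ is odd, and $m/2$ if $m$ is even. Letting $k\to\infty$ gives the stated limit.
\end{proof}

\section{Concluding remarks}

The two kinds of dependence act in different ways. Cellwise dependence only removes proper cycles, up to an error $O(n^{-1/2})$, and its effect vanishes exactly when the expected number of pure equilibria is $o(\sqrt n)$. Mirror dependence adds cycles. It raises $\E T$ from $\frac12\log n$ to $\frac34\log n$ as $1-\sigma$ falls from constant order to $n^{-1/2}$. We leave three questions open.

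\begin{enumerate}
\item \emph{The mirror window.} When $(1-\sigma)\sqrt n\to\theta\in(0,\infty)$, we have found $\E T$ up to $O(1)$ and the order of $\ell_{\max}$, but not the limit law of the long cycles. Formula \eqref{eq:runs} remains exact there and may be a starting point.
\item \emph{A rate under mirror dependence.} Is the distance in Theorem~\ref{thm:mirror} at most a constant times $1/((1-\sigma)\sqrt n)$?
\item \emph{Both dependences at once.} Our results do not cover a general joint law of the four payoffs $(a_{ij},b_{ij},a_{ji},b_{ji})$. How do the two effects combine?
\end{enumerate}

\end{document}
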